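# Funnel Control Under Nonconvex Time-Varying Output Constraints Without Invexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single funnel method enforces coupled time-varying output constraints on an unknown nonlinear system, provided that a smoothed constraint function is invex. We remove this assumption for strict-feedback systems with positive definite input gains and bounded constrained sets described by a Lipschitz margin function. An event-triggered search moves a funnel inside the constrained set. It uses the spatial Lipschitz constant and current values of the margin, but no model, preview or rate bound. If the margin has no local maxima of arbitrarily small positive value, the constraints hold with a plant-independent margin and a bounded Lipschitz input. For tame (e.g., semialgebraic) constraint families with a compact parameter set, the design is complete. After an offline tightening, and with one tuning integer large enough, it succeeds from every initial condition from which some deterministic causal controller succeeds for all Lipschitz parameter signals. For first-order plants and convex compact parameter sets, we also determine exactly when a memoryless law suffices.

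## I. Introduction

Safety and performance requirements for uncertain systems often take the form of inequalities that change with time. Funnel control [4], prescribed performance control [5] and time-varying barrier Lyapunov functions [6] enforce such inequalities when they describe a ball or a box around a reference.

Mehdifar, Lindemann, Bechlioulis and Dimarogonas [1] treat coupled constraints by merging them into one smooth function $\alpha$ and applying a gradient feedback. Their main theorem requires $-\alpha$ to be invex: each critical point of $\alpha$ must be a global maximizer. This excludes even a static annulus. The sequel [2] covers high-order systems and temporary infeasibility, but retains invexity. The design for hard and soft constraints in [3] is subject to deadlocks, and [7] treats star-shaped funnels. Real-time spatiotemporal tubes [8] avoid moving balls without preview, but their authors note that the method is not complete.

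This paper asks what can replace invexity. For bounded constrained sets with Lipschitz margins, we prove the following.

1. A connectivity condition suffices, for strict-feedback plants of any order with positive definite gains (Theorem 1). It follows from the hypotheses of [1]. It also allows saddle points, holes, and sets that split or merge, and it needs no smoothing of the constraints.
2. For tame families with a compact parameter set, the design is complete after an offline tightening and with suitable tuning. No deterministic causal controller handles all Lipschitz parameter signals from a larger set of initial conditions (Theorem 2).
3. For first-order plants and a convex compact parameter set, a locally Lipschitz memoryless law that handles all initial states and Lipschitz signals exists exactly when the constrained sets form a smoothly trivial family (Theorem 3).

Several ingredients come from earlier work. The tracking recursion is that of [5], with a gain of the type used in [4]. Funnels around planned paths appear in [8], [9]. Lattice search [10], level-crossing sampling [11] and the strict saddle property [12] are standard. Paths through a moving set that is known in advance are studied in the evasion literature [13], [14], which suggests the bookkeeping of components behind Theorem 2. Theorem 3 draws on the fibration view of changing environments [15], on the relation between bundles and complete connections [16], and on the transport of potentials by diffeomorphisms [17]. Our contributions are the online funnel with bounds uniform in time, and the two exact characterizations.

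Unlike the law in [1], our controller has memory, uses a Lipschitz constant of the constraints, and evaluates them away from the current state. Its general search is treated as instantaneous and may be exponential in the dimension. Under a strict saddle condition it can be replaced by explicit local steps. Section IV shows that discrete decisions cannot be avoided in general.

## II. Problem Formulation

Consider the system

$$\dot x_i=f_i(t,\bar x_i)+G_i(t,\bar x_i)x_{i+1},\qquad i=1,\dots,r,\tag{1}$$

where $x_i\in\mathbb R^n$, $\bar x_i=(x_1,\dots,x_i)$, and $x_{r+1}=u$ is the input. The state $x=\bar x_r$ is measured. The unknown maps $f_i,G_i$ are measurable in $t$, and locally Lipschitz in $\bar x_i$ locally uniformly in $t$.

**Assumption 1.** For each $i$ and each compact $K\subset\mathbb R^{ni}$, the maps $f_i,G_i$ are bounded on $\mathbb R_{\ge0}\times K$, and $G_i+G_i^\top\succeq2\lambda I$ there for some $\lambda>0$.

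The constraints are $\psi_l(t,x_1)>0$, $l=1,\dots,m$. Following [1], put

$$\bar\alpha=\min_l\psi_l,\qquad \alpha=-\frac1\nu\ln\sum_l e^{-\nu\psi_l}\le\bar\alpha\quad(\nu>0).$$

Let $a$ be either $\bar\alpha$ or $\alpha$. Choose a bounded Lipschitz function $\rho$ with $\rho(0)<a(0,x_1(0))$ and $\rho(t)\ge0$ for $t\ge T$, where $T$ is the prescribed reaching time. Define the *margin* and its positivity set by

$$\phi(t,y)=\max\{0,a(t,y)-\rho(t)\},\qquad \Omega(t)=\{y:\phi(t,y)>0\}.\tag{2}$$

Then $\phi_0:=\phi(0,x_1(0))>0$. The objective is to keep $x_1(t)\in\Omega(t)$ for all $t\ge0$ with bounded signals. This enforces every constraint from time $T$ on. Our results apply to any $\phi\ge0$ with $\phi_0>0$ that satisfies the next assumption.

**Assumption 2.** There are $R,L,\Lambda>0$ such that $\phi(t,y)=0$ for $\|y\|\ge R$ and

$$|\phi(t,y)-\phi(t',y')|\le L\|y-y'\|+\Lambda|t-t'|.$$

The controller knows $L$, and at time $t$ it can evaluate $\phi(t,\cdot)$. It does not know $R$, $\Lambda$ or future values of $\phi$.

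**Remark 1.** The setting of [1] has $r=1$, $f_1=f(x)+w(t)$ and $G_1=g(x)$, and it satisfies both assumptions. There, each $\psi_l$ is a $\mathcal C^2$ function of $y$ plus a bounded Lipschitz function of $t$. Coercivity of $-\bar\alpha(0,\cdot)$ therefore gives one radius $R$ for all $t$. The margin is Lipschitz on the ball of that radius and vanishes on its boundary, so it is globally Lipschitz.

To discuss constraints with an unknown future, we use families. A *family* is a Lipschitz function $\Phi:\Theta\times\mathbb R^n\to\mathbb R_{\ge0}$ that vanishes for $\|y\|\ge R$, where $\Theta\subset\mathbb R^d$ is compact. The parameter $\theta\in\Theta$ may collect the current output bounds and $\rho$. Write

$$\Omega_\theta=\{y:\Phi(\theta,y)>0\},\qquad E=\{(\theta,y):\Phi(\theta,y)>0\}.$$

A *signal* is a Lipschitz map $\theta:\mathbb R_{\ge0}\to\Theta$. Each signal gives a margin $\phi(t,y)=\Phi(\theta(t),y)$ satisfying Assumption 2.

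## III. Main Results

### A. A Connectivity Condition for Constraint Satisfaction

The design has one search parameter, an integer $N\ge5$. The following condition replaces invexity.

**Assumption 3.** There is an integer power of two $\delta_*$, unknown to the controller, with the following property. If $\phi(t,y)\ge(N-1)\delta_*$, or if $(t,y)=(0,x_1(0))$, then a continuous path in $\{\phi(t,\cdot)\ge3\delta_*\}$ joins $y$ to a point where $\phi(t,\cdot)\ge(N+1)\delta_*$.

Let $c\ge0$. The *height* of a connected component of $\{\phi(t,\cdot)>c\}$ is the maximum of $\phi(t,\cdot)$ on it. The component is open and bounded, and $\phi=c$ on its boundary, so its height is attained at a local maximizer. A family is *noncollapsing* if the heights of all components of all sets $\Omega_\theta$ have a common positive lower bound.

**Lemma 1.** Under Assumption 2, either of the following conditions gives Assumption 3.

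**I.** There is $\epsilon>0$ such that, for all $t\ge0$ and $c\in(0,\epsilon)$, each component of $\{\phi(t,\cdot)>c\}$ has height at least $\epsilon$. This holds, in particular, if no $\phi(t,\cdot)$ has a local maximum with value in $(0,\epsilon)$. Then every $N\ge5$ works, with any power of two $\delta_*\le\min\{\epsilon,\phi_0\}/(N+1)$.

**II.** The margin comes from a noncollapsing family and a signal. Then every $N\ge N_0$ works, where $N_0$ depends only on $\Phi$ and $\phi_0$. The number $\delta_*$ depends only on $\Phi$ and $N$.

*Proof:* See Appendix A.

### B. Designing the Funnel Online

A *$\delta$-chain at $(t,y)$* is a sequence $y_0=y,y_1,\dots,y_J$, with $J\ge0$, such that

$$\|y_{j+1}-y_j\|\le\delta/L,\qquad \phi(t,y_j)\ge2\delta\ \text{ for all }j,\qquad \phi(t,y_J)\ge N\delta.\tag{3}$$

We look for one by breadth-first search on the lattice $y+\frac{\delta}{L\sqrt n}\mathbb Z^n$. The search moves between nearest neighbors and keeps only nodes with $\phi(t,\cdot)\ge2\delta$. There are finitely many such nodes, so it either returns a chain without repeated nodes or reports failure.

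The funnel center $z$ starts at $z(0)=x_1(0)$, with $t_0=0$. At each update time $t_k$, do the following.

1. Search at $(t_k,z(t_k))$, trying the powers of two $\delta\le\phi(t_k,z(t_k))/2$ in decreasing order. Let $\delta_k$ be the first that succeeds, and let $y_0,\dots,y_J$ be its chain.
2. Let $\gamma_k:[0,1]\to\mathbb R^n$ traverse the polygon $y_0\dots y_J$ at constant speed, and set

$$z(t)=\gamma_k(\eta_k(t)),\qquad \eta_k(t)=\frac1{\delta_k}\max_j|\phi(t,y_j)-\phi(t_k,y_j)|.\tag{4}$$

3. Update again at the first time $t_{k+1}$ at which $\eta_k=1$. If there is none, $t_{k+1}=\infty$.

The position along the polygon is set by the observed change of the margin. The center therefore reaches the end before the passage can close, however fast the constraints move.

**Lemma 2.** Under Assumptions 2 and 3, $z$ is defined on $\mathbb R_{\ge0}$, with $t_{k+1}-t_k\ge\delta_*/\Lambda$ and $\phi(t,z(t))\ge\delta_*/2$. It is Lipschitz with constant

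$$v=\frac\Lambda L\Big(1+\frac{2\sqrt n\,LR}{\delta_*}\Big)^n.\tag{5}$$

*Proof:* See Appendix B.

### C. Controller Design and Stability Analysis

Put $s_0=z(t)$ and $\varrho_1(t)=\phi(t,z(t))/(2L)$. With arbitrary gains $c_i>0$, define recursively

$$\xi_i=\frac{x_i-s_{i-1}}{\varrho_i},\qquad s_i=-\frac{c_i\,\xi_i}{1-\|\xi_i\|^2},\qquad u=s_r.\tag{6}$$

For $i\ge2$, the radius $\varrho_i$ is any constant larger than the initial value of $\|x_i-s_{i-1}\|$.

**Theorem 1.** Under Assumptions 1–3, the closed loop (1), (4), (6) has a unique solution on $\mathbb R_{\ge0}$, and

$$\phi(t,x_1(t))>\delta_*/4\qquad\text{for all }t\ge0.\tag{7}$$

The signals $x,z,s_i,u$ are bounded, $u$ is Lipschitz in time, and updates are at least $\delta_*/\Lambda$ apart. If $r=1$, then

$$\|u(t)\|\le c_1+(\bar f+2v)/\lambda,\tag{8}$$

where $\bar f=\sup\|f_1\|$ and $\lambda$ refer to the ball $\|y\|\le R$.

In particular, under condition I of Lemma 1, the choice $N=5$ gives $\phi(t,x_1(t))>\min\{\epsilon,\phi_0\}/48$ without knowledge of $\epsilon$.

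*Proof:* See Appendix C.

**Remark 2.** Assume the hypotheses of [1, Theorem 1]. Take $a=\alpha$, and let $\rho$ be the lower funnel bound of [1], which satisfies $\max_y\alpha(t,y)-\rho(t)\ge\underline\varsigma>0$. A local maximizer of $\phi(t,\cdot)$ with positive value is a critical point of $\alpha$, so by invexity its value is at least $\underline\varsigma$. Thus condition I holds with $\epsilon=\underline\varsigma$. The upper funnel bound of [1] exceeds $\max_y\alpha$ and is met automatically.

Theorem 1 therefore delivers the guarantees of [1, Theorem 1] under weaker hypotheses, with a different controller. It also adds a margin that is independent of the plant, the disturbance and the speed of the constraints.

When the landscape is smooth and its saddles are strict, the lattice is unnecessary. Suppose $\phi=\max\{0,\beta\}$ with $\beta(t,\cdot)\in\mathcal C^2$, and put $h=\delta/L$. The *local search* runs while $\phi(t,y_j)<N\delta$. It takes as $y_{j+1}$ the best of the points

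$$y_j+h\frac{\nabla\beta}{\|\nabla\beta\|},\qquad y_j+he_j,\qquad y_j-he_j.\tag{9}$$

Here the derivatives are in $y$ at $(t,y_j)$, and $e_j$ is a unit eigenvector for $\lambda_{\max}(\nabla^2\beta)$. The first point is omitted if $\nabla\beta=0$. The search reports failure if a step gains less than $h^3$.

**Proposition 1.** Let Assumptions 1 and 2 hold. Suppose that the Hessians $\nabla^2\beta(t,\cdot)$, $t\ge0$, are uniformly bounded and equicontinuous on $\|y\|\le R+1$. Suppose also that, for some $\mu,\epsilon>0$,

$$\max\{\|\nabla\beta\|,\lambda_{\max}(\nabla^2\beta)\}\ge\mu\quad\text{whenever }0<\beta<\epsilon.$$

Then, with the local search and any $N\ge5$, the conclusions of Lemma 2 and those of Theorem 1 up to (8) hold for some $\delta_*>0$, with $v=(\Lambda/L)(1+NL^3/\delta_*^2)$.

Under condition I alone, the exponent $n$ in (5) cannot be lowered, even with preview.

**Proposition 2.** For each $n$ there are $b_n,K_n>0$ with the following property. Whenever $LR/\epsilon\ge K_n$, there are a margin satisfying Assumption 2 and condition I, and an initial point with $\phi_0=\epsilon$, such that every curve from that point that stays in $\Omega(t)$ has Lipschitz constant at least $b_n(\Lambda/L)(LR/\epsilon)^n$.

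*Proofs:* See Appendix D.

### D. Exact Solvability Conditions

Fix a family. Given a signal, a *feasible curve* is a continuous $y(\cdot)$ with $y(t)\in\Omega_{\theta(t)}$ for all $t\ge0$.

Call $(\theta_0,y_0)\in E$ *causally solvable* if each signal from $\theta_0$ can be assigned a feasible curve from $y_0$, so that signals that agree on $[0,t]$ receive curves that agree on $[0,t]$. No margin or speed bound is required. Any deterministic causal controller that meets the constraints for all these signals, even for one known plant, provides such an assignment.

A family is *tame* if $\Theta$ and $\Phi$ are definable in an o-minimal structure on the real field [19]. This includes semialgebraic data and their log-sum-exp combinations.

**Theorem 2.** Let $\Phi$ be a tame family.

**(a)** There is a noncollapsing family $\tilde\Phi$, with $0\le\tilde\Phi\le\Phi$, that is positive exactly at the causally solvable pairs. Consequently, for each such pair there is $N_0$ such that (4), (6), applied to $\tilde\Phi$ with $N\ge N_0$, gives the conclusions of Theorem 1 up to (8). This holds for every signal from $\theta_0$ and every plant satisfying Assumption 1 with $x_1(0)=y_0$.

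**(b)** The family $\Phi$ is itself noncollapsing if and only if, for every signal, a feasible curve starts at every point of $\Omega_{\theta(0)}$. These curves may be chosen with knowledge of the entire signal.

*Proof:* See Appendix E.

**Remark 3.** By (b), if a tame family violates condition II, then some signal and feasible initial state defeat every controller, even one with an exact model and preview. The proof obtains $\tilde\Phi$ from a finite decomposition of $E$. We claim no complexity bound for this offline step.

The law of [1] is a memoryless function of the state and the current bounds. The last theorem determines the reach of that class. A map on $E$ is called smooth if it extends smoothly to a neighborhood of $E$.

**Theorem 3.** Let $\Phi$ be a family, not necessarily tame, with $\Theta$ convex and $E\neq\emptyset$. The following are equivalent.

**(i)** There is a locally Lipschitz $\kappa:E\to\mathbb R^n$ such that, for every 1-Lipschitz signal, every solution of $\dot y=\kappa(\theta(t),y)$ from $\Omega_{\theta(0)}$ continues in $\Omega_{\theta(t)}$ for all $t\ge0$.

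**(ii)** There are an open set $F\subset\mathbb R^n$ and a smooth $H:E\to F$ such that each $H(\theta,\cdot):\Omega_\theta\to F$ is a diffeomorphism.

**(iii)** There are smooth functions $V:E\to\mathbb R_{\ge0}$ and $K:\mathbb R\to\mathbb R_{>0}$ such that $u=-K(V)\nabla_yV$ keeps $(\theta(t),x_1(t))$ in a compact subset of $E$ for all $t\ge0$. This holds for every plant with $r=1$ satisfying Assumption 1, every signal, and every $x_1(0)\in\Omega_{\theta(0)}$, with the compact set depending on these data.

*Proof:* See Appendix F.

## IV. Illustrative Examples

Both examples are planar and are verified analytically.

**Example 1 (constraints in the format of [1]).** Require $1<\|y\|^2<9$ and $y^{(1)}>b(t)$, where $y^{(1)}$ is the first coordinate and $b$ rises smoothly from $-4$ to $1$ in finite time. Take $a=\bar\alpha$ and $\rho=0$.

Rotating a feasible point toward the positive first axis does not decrease $\phi$. Along that half-axis each constraint function is monotone, and $\phi\ge1$ at $(2,0)$. Hence condition I holds with $\epsilon=1$, and Theorem 1 applies from every feasible initial state.

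No single locally Lipschitz law $u(t,y)$ achieves this for $\dot y=u$. Its flow would deform the circle $\|y\|=2$ into the half-plane $y^{(1)}>1$ without meeting the origin, which would change its winding number.

**Example 2 (following a target around an obstacle).** Let $\Theta=\{\|\theta\|\le3\}$ and

$$\Phi(\theta,y)=\max\big\{0,\min\{\|y\|-1,\;3-\|y-\theta\|\}\big\},$$

with $\theta(0)=0$ and $x_1(0)=(2,0)$. Then $L=\phi_0=1$.

Rotating $y$ toward the ray through $\theta$ (any ray if $\theta=0$) does not decrease $\Phi$. On that ray the inner minimum is concave, and it equals $1+\|\theta\|/2$ at radius $2+\|\theta\|/2$. So condition I holds with $\epsilon=1$, and we may take $N=5$ and $\delta_*=1/8$. For every plant satisfying Assumption 1 and every signal, both constraints hold with margin greater than $1/32$.

Now consider the signals $\theta^e(t)=3\min\{t,1\}e$, where $\|e\|=1$. Suppose that a controller produced feasible curves $y^e(t)$, jointly continuous in $(t,e)$. The loop $e\mapsto y^e(t)$ avoids the origin and is constant at $t=0$. At $t=1$, the inequality $\|y^e-3e\|<3$ gives $e^\top y^e>0$, so the loop has winding number one. This is impossible.

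Thus, even from this one initial state, a controller fails for some $e$ whenever its closed loop is an ODE that is locally Lipschitz in the states and in $\theta$, with an initialization independent of $e$. This includes the gradient designs of [1], [2]. See [18] for the related role of hybrid feedback in obstacle avoidance.

## V. Conclusions

We replaced the invexity assumption of the single funnel method by a connectivity condition, and obtained a plant-independent margin with a bounded Lipschitz input. For tame compact families, the tightened design covers every causally solvable initial condition. For first-order plants and convex parameter sets, memoryless feedback suffices exactly for smoothly trivial families. Input limits and computation delays remain to be studied.

## Appendix A: Proof of Lemma 1

**Case I.** The statement about local maxima holds because heights are attained at local maximizers. Let $(N+1)\delta_*\le\min\{\epsilon,\phi_0\}$. Every point considered in Assumption 3 has $\phi\ge4\delta_*$. Its component in $\{\phi(t,\cdot)>3\delta_*\}$ is open and connected, hence path connected, and has height at least $\epsilon\ge(N+1)\delta_*$.

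**Case II.** Let all heights be at least $2\epsilon>0$. The set $K=\{\Phi\ge\min\{\epsilon/3,\phi_0\}\}$ is compact.

For $p=(\theta,y)\in K$, choose a path in $\Omega_\theta$ from $y$ to a point with $\Phi(\theta,\cdot)\ge2\epsilon$. Let $2b_p>0$ be the minimum of $\Phi(\theta,\cdot)$ on it. For $(\theta',y')$ near $p$, prepend the segment from $y'$ to $y$. On the resulting path $\Phi(\theta',\cdot)\ge b_p$, and its final value is at least $\epsilon$. A finite subcover gives one $b>0$ that serves all of $K$.

Let $N\ge N_0:=\max\{5,\lceil3\epsilon/b\rceil\}$, and choose the power of two with $\epsilon/2<(N+1)\delta_*\le\epsilon$. Then $(N-1)\delta_*>\epsilon/3$, so $(\theta(t),y)\in K$ for every point considered in Assumption 3. Since $3\delta_*\le b$, the paths above have the required properties. ∎

## Appendix B: Proof of Lemma 2

We first show that the search with $\delta=\delta_*$ succeeds at every $(t,y)$ considered in Assumption 3. Let $P$ be the image of the path given there. Tile $\mathbb R^n$ by closed cubes of side $\delta_*/(L\sqrt n)$ centered at the lattice nodes, and let $\mathcal N$ be the finite set of nodes whose cubes meet $P$.

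Each point of a cube is within $\delta_*/(2L)$ of its center. Hence $\phi(t,\cdot)\ge5\delta_*/2$ on $\mathcal N$. The set $\mathcal N$ contains $y$ and a node with $\phi(t,\cdot)\ge(N+\frac12)\delta_*$.

The set $\mathcal N$ is also connected in the lattice graph. Indeed, the nodes whose cubes contain a given point form a product of sets of one or two adjacent coordinates, so they are connected. A partition of $\mathcal N$ into two nonempty classes with no edge between them would therefore split $P$ into two disjoint nonempty closed sets. Thus the search succeeds.

At $t_0$, Assumption 3 gives $\phi_0\ge3\delta_*$. So $\delta_*$ is among the values to be tried, and $\delta_0\ge\delta_*$. If $\delta_k\ge\delta_*$ and $t_{k+1}<\infty$, then $z(t_{k+1})=y_J$ and

$$\phi(t_{k+1},y_J)\ge N\delta_k-\delta_k\ge(N-1)\delta_*.$$

Assumption 3 applies again, and $\delta_{k+1}\ge\delta_*$.

The function $\eta_k$ starts at zero and is $(\Lambda/\delta_k)$-Lipschitz. Hence $t_{k+1}-t_k\ge\delta_*/\Lambda$, and $z$ is defined and continuous for all $t\ge0$.

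On $[t_k,t_{k+1}]$, every node of the chain has $\phi(t,y_j)\ge2\delta_k-\delta_k$. The point $z(t)$ is within $\delta_k/(2L)$ of a node, so $\phi(t,z(t))\ge\delta_k/2\ge\delta_*/2$.

Finally, $\gamma_k$ is $(J\delta_k/L)$-Lipschitz, so $z$ is $(J\Lambda/L)$-Lipschitz on this interval. The nodes are distinct and lie in the ball of radius $R$. Hence $J\le(1+2\sqrt nLR/\delta_*)^n$, which gives (5). ∎

## Appendix C: Proof of Theorem 1

**Phase I.** The center $z$ depends on the plant only through $x_1(0)$. By Lemma 2, $\|z\|<R$ and $\varrho_1\ge\delta_*/(4L)$. Since $\phi\le LR$, the radius $\varrho_1$ is bounded. Almost everywhere,

$$|\dot\varrho_1|\le(\Lambda+Lv)/(2L)\le v.$$

The set $\mathcal D=\{(t,x):\|\xi_i\|<1,\ i=1,\dots,r\}$ is relatively open and contains the initial point. On $\mathcal D$, the closed-loop vector field is measurable in $t$, locally bounded, and locally Lipschitz in $x$. There is therefore a unique maximal solution on some $[0,t_{\max})$. If $t_{\max}<\infty$, its graph is not contained in any compact subset of $\mathcal D$.

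**Phase II.** We show by induction that each $s_i$ is bounded and Lipschitz on $[0,t_{\max})$. This is true for $s_0$. Suppose it holds for $s_0,\dots,s_{i-1}$.

Then $x_j=s_{j-1}+\varrho_j\xi_j$ is bounded for $j\le i$. By Assumption 1, $f_i$ and $G_i$ are bounded along the solution, and $G_i+G_i^\top\succeq2\lambda I$ for some $\lambda>0$. Almost everywhere,

$$\varrho_i\dot\xi_i=G_is_i+d_i,\qquad d_i=f_i+\varrho_{i+1}G_i\xi_{i+1}-\dot s_{i-1}-\dot\varrho_i\xi_i,\tag{10}$$

where the term with $\xi_{i+1}$ is absent for $i=r$. Every term of $d_i$ is bounded, say $\|d_i\|\le D_i$. For $q=\|\xi_i\|^2$ we obtain

$$\tfrac12\varrho_i\dot q\le D_i-\lambda c_i\frac q{1-q}.$$

The right side is negative when $q>D_i/(D_i+\lambda c_i)$. Therefore

$$\|\xi_i(t)\|^2\le\max\Big\{\|\xi_i(0)\|^2,\frac{D_i}{D_i+\lambda c_i}\Big\}<1.\tag{11}$$

So $s_i$ is bounded. By (10) and the lower bound on $\varrho_i$, the derivative $\dot\xi_i$ is bounded. As $s_i$ is a smooth function of $\xi_i$ on the compact ball (11), it is Lipschitz in time. This completes the induction.

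The state $x$ is a continuous function of $(t,\xi_1,\dots,\xi_r)$. If $t_{\max}$ were finite, (11) would confine the graph to a compact subset of $\mathcal D$. Hence $t_{\max}=\infty$. Moreover,

$$\phi(t,x_1)\ge\phi(t,z)-L\|x_1-z\|>\phi(t,z)/2\ge\delta_*/4.$$

For $r=1$ we have $\xi_1(0)=0$ and may take $D_1=\bar f+2v$. Then (11) gives $\|u\|\le c_1+D_1/\lambda$, which is (8).

For the last assertion, take the largest power of two $\delta_*\le\min\{\epsilon,\phi_0\}/6$ in Lemma 1. It exceeds $\min\{\epsilon,\phi_0\}/12$. ∎

## Appendix D: Proofs of Propositions 1 and 2

**Proposition 1.** Every accepted step gains at least $h^3$. The local search therefore terminates. It starts with $\phi\ge2\delta$, so a successful run gives a $\delta$-chain, and $J\le1+N\delta/h^3=1+NL^3/\delta^2$.

Consider a point with $0<\beta<\epsilon$. Taylor's formula gives the following for all sufficiently small $h$, uniformly in the point and in $t$. If $\|\nabla\beta\|\ge\mu$, the first candidate in (9) gains at least $\mu h/2$. Otherwise, the average gain of the other two is at least $\mu h^2/4$. Both bounds exceed $h^3$ for small $h$.

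Fix a sufficiently small power of two $\delta_*\le\min\{\epsilon/N,\phi_0/2\}$. The search with $\delta_*$ then succeeds from every point with $\phi\ge2\delta_*$. This fact and the bound on $J$ replace the two uses of the lattice in Appendix B. The rest of Appendices B and C is unchanged. ∎

**Proposition 2.** Rescaling $t$, $y$ and $\phi$ reduces the claim to $L=\Lambda=\epsilon=1$. Let $M=\lfloor R/(4\sqrt n)\rfloor\ge2$ and $J=M^n-1$. List the grid $\{0,4,\dots,4(M-1)\}^n$ in serpentine order as $p_0,\dots,p_J$, so that consecutive points are neighbors. Let $\gamma:[0,J]\to\mathbb R^n$ be piecewise linear with $\gamma(j)=p_j$, and define

$$\phi(t,y)=\max\Big\{0,\ \max_{s\in[0,J]}\big[1-|4s/J-\min\{t,4\}|-\|y-\gamma(s)\|\big]\Big\}.$$

Assumption 2 holds, and $\phi(0,p_0)=1$.

Suppose $0<\phi(t,y)<1$, with maximizing parameter $s$. If $y\ne\gamma(s)$, moving toward $\gamma(s)$ strictly increases $\phi$. If $y=\gamma(s)$, then $4s/J\ne\min\{t,4\}$, and a small move along $\gamma$ strictly increases $\phi$. So there is no local maximum with value in $(0,1)$, and condition I holds.

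Let $U_j$ be the open 1-neighborhood of the edge $[p_{j-1},p_j]$. Disjoint grid edges are at least $4$ apart, so $\operatorname{dist}(U_i,U_j)\ge2$ when $|i-j|\ge2$.

A curve from $p_0$ that stays in $\Omega(t)$ remains in $\bigcup_jU_j$. It starts in $U_1$, and at $t=4$ it lies in some $U_j$ with $j>3J/4$. By connectedness it meets every $U_i$ with $i\le j$ during $[0,4]$. Counting only odd $i$, its length on $[0,4]$ is at least $j-2$. Its Lipschitz constant is therefore at least $3J/16-1/2$, which exceeds $b_nR^n$ for a suitable $b_n>0$ and all large $R$. ∎

## Appendix E: Proof of Theorem 2

We use these facts from [19, Chs. 3, 8, 9].

- A definable set has finitely many connected components, and a continuous definable function on $[0,1]$ is piecewise monotone.
- There is a finite definable partition of $\Theta$ such that, over each part, $E$ is homeomorphic to a product by a map that preserves $\theta$.
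- There is a definable homeomorphism from a finite simplicial complex onto $\Theta$ such that each part is a union of images of open simplices.

**Step 1: Cells.** Call the images of open simplices *strata*, and write $\tau\preceq\sigma$ if $\tau\subset\operatorname{cl}\sigma$. The closure of $\sigma$ is the union of these $\tau$.

A point of $\operatorname{cl}\sigma$ can be joined to a point of $\sigma$ by the image of a straight segment, which lies in $\sigma$ except possibly for the first point. This path has piecewise monotone coordinates and hence finite length. A signal can therefore traverse it, in either direction, in finite time.

A *cell over $\sigma$* is a connected component of $E\cap(\sigma\times\mathbb R^n)$. There are finitely many cells. By the product structure, the slice of a cell at any $\theta\in\sigma$ is exactly one component of $\Omega_\theta$.

Let $(\theta,y)$ lie in a cell $C$ over $\tau$. It has arbitrarily small neighborhoods $U\times B\subset E$ of the following form, which we call *boxes*. The set $B$ is an open ball about $y$. The set $U$ is the image of a small open ball of the complex, and it meets only strata $\sigma\succeq\tau$.

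For each such $\sigma$, the set $(U\cap\sigma)\times B$ is nonempty and connected, so it lies in one cell over $\sigma$. This cell does not depend on the box, because two boxes about a point contain a third. It is locally constant as $(\theta,y)$ moves in $C$, because a box contains boxes about nearby points of $C$. Since $C$ is connected, the cell depends only on $C$ and $\sigma$. Denote it by $C^\sigma$.

Call a collection $\mathcal W$ of cells *viable* if the following hold whenever $\tau\preceq\sigma$.

- **(V1)** If $C\in\mathcal W$ lies over $\tau$, then $C^\sigma\in\mathcal W$.
- **(V2)** If $D\in\mathcal W$ lies over $\sigma$, then $D=C^\sigma$ for some $C\in\mathcal W$ over $\tau$.

Unions of viable collections are viable, so there is a largest one, $\mathcal W_*$. It is found by starting with all cells and repeatedly deleting those that violate a rule. Let $W\subset E$ be the union of its cells.

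**Step 2: The tightened family.** By (V1), $W$ contains a box about each of its points, so it is open in $\Theta\times\mathbb R^n$. Put

$$\tilde\Phi=\min\{\Phi,\operatorname{dist}(\cdot,E\setminus W)\},$$

with $\operatorname{dist}(\cdot,\emptyset)=\infty$. This is a family, and it is positive exactly on $W$. The components of its constrained sets are the slices of the cells in $\mathcal W_*$.

Fix $D\in\mathcal W_*$ over $\sigma$. Let $\theta^*\in\operatorname{cl}\sigma$ lie in the stratum $\tau$. By (V2), $D=C^\sigma$ for some $C\in\mathcal W_*$ over $\tau$. Choose $(\theta^*,y^*)\in C$. For all $\theta\in\sigma$ near $\theta^*$,

$$(\theta,y^*)\in D,\qquad \tilde\Phi(\theta,y^*)\ge\tilde\Phi(\theta^*,y^*)/2>0.$$

By compactness of $\operatorname{cl}\sigma$, the $\tilde\Phi$-heights of the slices of $D$ have a positive lower bound. There are finitely many cells, so $\tilde\Phi$ is noncollapsing.

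Lemma 1 and Theorem 1 now give the stated closed-loop properties from every pair in $W$. The curve $z$ is feasible and depends causally on the signal, so these pairs are causally solvable.

**Step 3: Necessity.** Fix a causal assignment from $(\theta_0,y_0)$. Let $\mathcal W$ consist of the cells visited by $(\theta(t),y(t))$ for some signal and some time. We check both rules for $\tau\preceq\sigma$. They are trivial when $\tau=\sigma$, so let $\tau\ne\sigma$.

Suppose that a cell $C$ over $\tau$ is visited at time $t_1$. Keep the signal up to $t_1$, and then move it immediately into $\sigma$ along a path from Step 1. By causality the curve is unchanged up to $t_1$. By continuity the pair remains in a box for a short time, so it visits $C^\sigma$. This proves (V1).

Suppose that a cell $D$ over $\sigma$ is visited at time $t_1$. Keep the signal up to $t_1$, and then move it within $\sigma$ until it reaches $\tau$ at a time $t_2$. By connectedness the pair stays in $D$ on $[t_1,t_2)$. By feasibility it lies in some cell $C$ over $\tau$ at $t_2$. Just before $t_2$ it lies in a box about that point, so $D=C^\sigma$. This proves (V2).

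Hence $\mathcal W\subset\mathcal W_*$ and $(\theta_0,y_0)\in W$, which proves (a).

**Step 4: Part (b).** If $\Phi$ is noncollapsing, Lemmas 1 and 2 supply the feasible curves.

Conversely, suppose that feasible curves always exist. Start the argument for (V2) at $t_1=0$, from any point of any cell $D$. It then needs no causality, and it shows that the collection of all cells satisfies (V2). This collection trivially satisfies (V1). Thus $W=E$, and $\Phi=\tilde\Phi$ is noncollapsing. ∎

## Appendix F: Proof of Theorem 3

Here *proper* means that all sublevel sets are compact. Every open subset of a Euclidean space carries a smooth proper nonnegative function.

We use the following result of [20]. Let $\dot p=X(p,w)$ be a locally Lipschitz system on a Euclidean space, with measurable inputs in a compact set. If it is forward complete, then there is a smooth proper $V_0\ge0$ with $\nabla V_0^\top X\le V_0$ for all states and input values.

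**(i) ⇒ (ii).** Let $\pi$ be the nearest-point projection onto $\Theta$. It is 1-Lipschitz because $\Theta$ is convex. On the open set $\hat E=\{p=(\theta,y):(\pi\theta,y)\in E\}$, consider

$$\dot p=X(p,w):=\big(w,\kappa(\pi\theta,y)\big),\qquad\|w\|\le1.$$

Since $\pi\theta(t)$ is a 1-Lipschitz signal, (i) shows that this system is forward complete in $\hat E$.

We extend it to a Euclidean space. Take a smooth proper $\omega:\hat E\to\mathbb R_{\ge0}$, and a smooth $b:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $b(0)=1$. Set

$$(\dot p,\dot s)=b(s-\omega(p))\,\big(X,\nabla\omega^\top X\big)\quad\text{for }p\in\hat E,$$

and let the field be zero for $p\notin\hat E$. By properness of $\omega$, it vanishes near every point with $p\notin\hat E$, so it is locally Lipschitz. The quantity $s-\omega(p)$ is conserved. Each nonconstant solution is therefore a solution in $\hat E$ slowed by a constant factor, and the extended system is forward complete.

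With $V_0$ from [20], put $S(p)=\ln(1+V_0(p,\omega(p)))$. This function is smooth and proper on $\hat E$, and $\nabla S^\top X\le1$ for all $\|w\|\le1$. In particular,

$$\nabla_yS=0\ \Longrightarrow\ \|\nabla_\theta S\|\le1.\tag{12}$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,2]$ and to $1$ on $[4,\infty)$. Define

$$A=-\chi(\|\nabla_\theta S\|^2)\,\frac{\nabla_yS\,\nabla_\theta S^\top}{\|\nabla_yS\|^2},$$

with $A=0$ where $\nabla_yS=0$. By (12), $A$ vanishes near those points, so it is smooth. Along $\dot y=A\dot\theta$ we have

$$|\dot S|=(1-\chi)\,|\nabla_\theta S^\top\dot\theta|\le2\|\dot\theta\|.$$

Since $S$ is proper, this equation can be solved along the whole of any straight segment in $\theta$, in both directions.

Fix $\theta_*\in\Theta$. Let $H(\theta,y)$ be the endpoint obtained from $y$ along the segment from $\theta$ to $\theta_*$. Smooth dependence on initial data and parameters makes $H$ smooth. Reversing the segment gives a smooth inverse of $H(\theta,\cdot)$. Thus (ii) holds with $F=\Omega_{\theta_*}$.

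**(ii) ⇒ (iii).** Take a smooth proper $\omega:F\to\mathbb R_{\ge0}$, put $V=\omega\circ H$, and fix a smooth extension of $V$. The bijection $(\theta,y)\mapsto(\theta,H(\theta,y))$ from $E$ to $\Theta\times F$ is a homeomorphism, by the inverse function theorem. Hence $V$ is proper on $E$.

By Sard's theorem, $\omega$ has regular values $\ell_1<\ell_2<\cdots$ tending to infinity. On the compact set $\Sigma_j=\{p\in E:V(p)=\ell_j\}$ we have $\nabla_yV\ne0$. Choose a smooth $K>0$ such that

$$K(\ell_j)\|\nabla_yV\|^2\ge j\big(\|\nabla_yV\|+\|\nabla_\theta V\|\big)\quad\text{on }\Sigma_j.$$

Given a plant and a signal, let $M$ bound both $\|\dot\theta\|$ and $\|f_1\|$ on the ball of radius $R$. Almost everywhere along the maximal solution,

$$\dot V\le-\lambda K(V)\|\nabla_yV\|^2+M\big(\|\nabla_yV\|+\|\nabla_\theta V\|\big).$$

Choose $j>M/\lambda$ with $\ell_j$ above the initial value of $V$. The right side is continuous on $E$ and negative on $\Sigma_j$, hence negative near $\Sigma_j$. So $V$ cannot reach $\ell_j$ from below. The pair $(\theta(t),x_1(t))$ stays in the compact set $\{V\le\ell_j\}$, and the solution is global.

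**(iii) ⇒ (i).** Apply (iii) to the plant $\dot y=u$. ∎
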